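\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Minimax convergence rates under misspecified total variation\\ by multiscale constrained regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a roughness penalty must be chosen without knowing the smoothness of the regression function. \citet{BS} bounded the error of least squares with a $k$th-order total variation penalty when the truth has bounded variation only of order $\ell<k$. Their rate is polynomially slower than the minimax rate $n^{-2\ell/(2\ell+1)}$. We show that the same penalty attains the minimax rate, for all $\ell\le k$ at once and with no logarithmic factor, when squared error is replaced by a convex multiscale constraint on the residuals. We assume a regular dyadic design and independent sub-Gaussian errors, and the threshold in the constraint is a large fixed multiple of the noise level. More generally, for every bounded function the risk is at most a constant times the bias--variance bound for local polynomials with an ideal bandwidth at each point. This bound holds for the $L_p$ norm of the $k$th derivative for any $1\le p\le2$, including the smoothing spline penalty, and it extends to dimension $d$ when $kp>d$. For the classical maximum-type constraint on dyadic intervals we prove the corresponding pointwise bound, with a logarithmic factor.
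\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with equally spaced $x_i\in[0,1]$ and independent errors at noise level $\sigma$. Write $\|u\|_n^2=n^{-1}\sum_i u(x_i)^2$. Penalized regression estimates $f^*$ by minimizing
\begin{equation}\label{pls}
\tfrac12\|y-f\|_n^2+\lambda P_k(f),
\end{equation}
where $P_k(f)$ is the total variation of $f^{(k-1)}$. Let $\cF_k$ be the class on which $P_k$ is finite. If $f^*\in\cF_k$, a suitable $\lambda$ gives mean squared error (MSE) of the minimax order $n^{-2k/(2k+1)}$ \citep{MvdG,Tib}.

The analyst picks $k$, and a single jump or kink in $f^*$ can make that choice wrong. \citet{SS} studied \eqref{pls} when $f^*$ lies only in $\cF_\ell$ with $\ell<k$. \citet{BS} improved their bound to $n^{-2k(2\ell-1)/(4k\ell-1)}$, which agrees with simulations. This is slower than the minimax rate $n^{-2\ell/(2\ell+1)}$ for $\cF_\ell$ \citep{DJ98}, and it deteriorates as $k$ grows. It suggests that a high-order penalty buys accuracy on smooth functions at the expense of rough ones.

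We show that the penalty forces no such trade-off. Keep $P_k$, and change only the way that fit is measured. For $n$ a power of two, let $\hat f$ minimize $P_k(f)$ subject to
\begin{equation}\label{con1}
\sum_{I\in\Pi}\frac1{n_I}\Big[\sum_{x_i\in I}\{y_i-f(x_i)\}\Big]^2\le\gamma^2|\Pi|\qquad\text{for every }\Pi .
\end{equation}
Here $\Pi$ ranges over partitions of $[0,1]$ into dyadic intervals of length at least $1/n$, $|\Pi|$ is the number of intervals, and $n_I$ counts the design points in $I$. Thus $\hat f$ is the smoothest function whose residuals pass a chi-squared test on every dyadic partition. The problem is convex, and $\gamma$ is a fixed multiple of $\sigma$ that depends on neither $f^*$ nor $n$. Table~\ref{tab} summarizes the resulting rates. The estimator is minimax for every $\ell\le k$, and it is nearly parametric for the two test functions used in the papers above.

\begin{table}[htbp]
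\centering
\caption{Upper bounds on the order of the MSE with penalty $P_k$. The first row is from \citet{MvdG} and \citet{BS}. The second row is Theorem~\ref{thm:rates}.}\label{tab}
\begin{tabular}{l|cccc}
\hline
 & $f^*\in\cF_k$ & $f^*\in\cF_\ell$, $\ell<k$ & One jump, $k=3$ & One kink, $k=3$\\
\hline\hline
Least squares \eqref{pls} & $n^{-2k/(2k+1)}$ & $n^{-2k(2\ell-1)/(4k\ell-1)}$ & $n^{-6/11}$ & $n^{-18/23}$\\
Constraint \eqref{con1} & $n^{-2k/(2k+1)}$ & $n^{-2\ell/(2\ell+1)}$ & $n^{-1}\log n$ & $n^{-1}\log n$\\
\hline
\end{tabular}
\end{table}

The second row also holds for the smoothing spline penalty $\int(f^{(k)})^2$. With least squares and nonrandom tuning, that penalty gives a linear estimator, whose worst-case rate over a ball of $\cF_\ell$ is at best $n^{-(2\ell-1)/(2\ell)}$ \citep{DJ98,Tib}.

Minimizing roughness under a multiscale constraint goes back to \citet{Nem}; see also \citet{DK} and \citet{DKM}. These authors bound the \emph{largest} normalized residual sum over a family of intervals. The closest result to ours is that of \citet{GLM}. They proved that, with a quadratic Sobolev penalty in one dimension, this estimator adapts up to logarithmic factors over part of the Sobolev scale, which they call partial adaptation. \citet{dALM} obtained rates within logarithmic factors of minimax for a correctly specified first-order total variation penalty, and \citet{LGM} treated a nonconvex penalty on the number of jumps. We know of no earlier result showing that a convex penalty of too high an order adapts to the classes $\cF_\ell$ under such a constraint, or that removes the logarithm.

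The rates in Table~\ref{tab} can be reached by other means, such as wavelet shrinkage or model selection \citep{DJ95,BBM}. Pointwise adaptation is available from bandwidth selection \citep{LMS,GN} and from minmax trend filtering \citep{Cha}. Our contribution is to obtain these guarantees by minimizing one fixed, misspecified penalty.

\section{Preliminaries}

We first recall where the rate for \eqref{pls} comes from. Given an approximating function $g\in\cF_k$ and a value of $\lambda$ matched to it, \citet{SS} bound the MSE by $\|f^*-g\|_n^2+O_p\{n^{-2k/(2k+1)}P_k(g)^{2/(2k+1)}\}$. Up to constants, this is the minimum over $\delta>0$ of
\begin{equation}\label{ssbound}
\|f^*-g\|_n^2+\frac1{n\delta}+n^{-1/2}\delta^{k-1/2}P_k(g).
\end{equation}
\citet{BS} take $g$ to be the convolution of $f^*$ with a higher-order kernel. One can read $\delta$ as the bandwidth implied by $\lambda$. A jump calls for a small $\delta$, and the variance $1/(n\delta)$ is then paid on the whole domain. Our strategy is to prove \eqref{ssbound} with $\delta$ replaced by a function of location.

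The argument works for more general penalties and in any dimension $d$, so we make the following assumptions throughout.

\emph{Penalty.} Fix an integer $k\ge1$ and $p\in[1,2]$, with $d=1$ or $kp>d$. Let $D^kf$ be the vector of partial derivatives of order $k$, and put
\[
P_{k,p}(f)=\Big(\int_{(0,1)^d}|D^kf|^p\Big)^{1/p},\qquad \beta=p(k+d/2)-d>0 .
\]
When $p=1$, $D^kf$ may be a finite measure, so that $P_{k,1}=P_k$ in one dimension. We use the continuous version of a function with finite penalty, or the right-continuous version if $d=k=p=1$.

\emph{Data.} Let $q$ be the smallest power of two exceeding $d/2$, and let $N\ge2kq$ be a power of two. The design consists of the centers of the $n=N^d$ grid cubes of side $1/N$ in $[0,1]^d$. In \eqref{model}, $f^*$ is bounded, and the errors are independent with $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$.

\emph{Constraint.} Let $\cD$ be the set of dyadic cubes that hold at least $q^d$ design points. A \emph{partition} always means a partition into members of $\cD$. Let $\cQ$ be the polynomials of degree less than $q$ in each variable. For $u\in\mathbb{R}^n$, let $S_Iu$ be the least squares fit from $\cQ$ on $I$, set to zero off $I$, and let $S_\Pi=\sum_{I\in\Pi}S_I$. With $\|\cdot\|$ the unnormalized Euclidean norm, define
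\[
[u]_2=\max_\Pi\frac{\|S_\Pi u\|}{|\Pi|^{1/2}},\qquad [u]_\infty=\max_{I\in\cD}\|S_Iu\| .
\]
For either norm, the estimator is any solution of
\begin{equation}\label{est}
\text{minimize } P_{k,p}(f)\quad\text{subject to}\quad [y-f]\le\gamma .
\end{equation}
Solutions exist (Appendix~\ref{appA}).

When $d=1$ we have $q=1$, so $S_I$ takes an average. Then $[\cdot]_2$ gives \eqref{con1}, and $[\cdot]_\infty$ gives the classical constraint on dyadic intervals. The statistic $[\cdot]_2$ resembles the tests of \citet{BHL}, and the recursion of dyadic CART \citep{Don} makes it tractable. Indeed, $[u]_2\le\gamma$ holds exactly when there are numbers $t_I\ge\|S_Iu\|^2-\gamma^2$ such that $t_{[0,1]^d}\le0$ and each parent's number is at least the sum over its children. These are $O(n)$ convex constraints.

\section{Minimax convergence rates using multiscale constraints}

Our main result is a version of \eqref{ssbound} in which the bandwidth varies. Unless stated otherwise, constants depend only on $(d,k,p)$. We write $\tau=\gamma/\sqrt n$.

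\begin{theorem}[Oracle Inequality with a Variable Bandwidth]\label{thm:oracle}
There are constants $C_0$ and $C$, and a function $\xi\ge0$ of the errors with $\Pr(\xi>t)\le e^{-t/(4\sigma^2)}$, such that the following holds. Let $\gamma\ge C_0\sigma$, and let $\hat f$ solve \eqref{est} with $[\cdot]_2$. For every $g$ with $P_{k,p}(g)<\infty$ and every $1$-Lipschitz $\delta:[0,1]^d\to[1/N,1]$,
\begin{equation}\label{oracle}
\|\hat f-f^*\|_n^2\le C\Big\{\|f^*-g\|_n^2+\tau^2\int\delta^{-d}+\tau^{2-p}\int\delta^\beta|D^kg|^p+\frac\xi n\Big\}.
\end{equation}
\end{theorem}

For $d=p=1$ and constant $\delta$, the first three terms are those of \eqref{ssbound}. Neither $g$ nor $\delta$ enters the estimator. The inequality holds for all $\gamma\ge C_0\sigma$ simultaneously, so $\gamma$ may depend on the data.

The reason for the theorem is that \eqref{est} is nearly unaffected by reweighting the penalty. Let $\chi$ be a slowly varying positive weight, and move $\hat f$ toward $g$ at the local speed $\chi(x)$. After a small smooth correction, this move keeps every constraint satisfied, so it cannot reduce the penalty. It follows that $\int\chi|D^k\hat f|^p$ is bounded by a multiple of $\int\chi|D^kg|^p$ plus the cost of the correction. We then take $\chi$ comparable to a power of the bandwidth. The resulting estimate is an analogue of the Caccioppoli inequality for elliptic equations \citep{Gia}.

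It remains to choose $g$ and $\delta$. Define the local approximation error
\[
\omega(x,t)=\inf_{\deg T<k}\ \sup\{|f^*(x')-T(x')|:x'\in[0,1]^d,\ |x'-x|<t\},
\]
where $T$ ranges over polynomials, and let
\[
R_\gamma(x)=\inf_{1/N\le t\le1}\Big\{\omega(x,t)^2+\frac{\gamma^2}{nt^d}\Big\}.
\]
Thus $R_\sigma(x)$ is the usual bias--variance bound for a local polynomial estimator whose bandwidth at $x$ is chosen with knowledge of $f^*$.

\begin{lemma}[Approximation with a Variable Bandwidth]\label{lem:approx}
There are $g$ and $\delta$ for which each of the first three terms in \eqref{oracle} is at most $C\int R_\gamma$.
\end{lemma}

Combining Theorem~\ref{thm:oracle} with Lemma~\ref{lem:approx} gives our convergence rates.

\begin{theorem}[Minimax Convergence Rates]\label{thm:rates}
Let $\hat f$ solve \eqref{est} with $[\cdot]_2$ and $\gamma=C_0\sigma$. Then
\[
\E\|\hat f-f^*\|_n^2\le C\int_{[0,1]^d}R_\sigma(x)\,dx .
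\]
In particular, this one estimator satisfies all of the following.
\begin{enumerate}
\item[(i)] If $d=1$, $1\le\ell\le k$ and $P_\ell(f^*)\le V$, the risk is at most
\[
C\big\{V^{2/(2\ell+1)}(\sigma^2/n)^{2\ell/(2\ell+1)}+(\sigma^2+V^2)/n\big\}.
\]
\item[(ii)] If $1\le\nu\le\infty$ and $d/\nu<\alpha<k$, the risk is $O(n^{-2\alpha/(2\alpha+d)})$ uniformly over each ball of the Besov space $B^\alpha_{\nu,\infty}$.
\item[(iii)] If $d=1$, $|f^*|\le B$, and $f^*$ has $m\le n$ polynomial pieces of degree less than $k$, the risk is at most $Cm\{\sigma^2\log(en/m)+B^2\}/n$.
\end{enumerate}
\end{theorem}

For fixed radius and $\sigma$, the rates in (i) and (ii) are minimax. Part (iii) needs neither continuity nor a minimum length for the pieces.

A weight concentrated near one point gives a local result for the maximum-type constraint.

\begin{theorem}[Pointwise Adaptation]\label{thm:point}
There are constants $C_1$ and $C$ such that the following holds with probability at least $1-1/n$. Let $|f^*|\le B$ and $\gamma\ge C_1\sigma\sqrt{\log n}$, and let $\hat f$ solve \eqref{est} with $[\cdot]_\infty$. Then
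\[
\{\hat f(x_i)-f^*(x_i)\}^2\le C(1+B/\gamma)^2R_\gamma(x_i)\qquad(i=1,\dots,n),
\]
and $\|\hat f-f^*\|_n^2\le C(1+B/\gamma)^2\int R_\gamma$.
\end{theorem}

With $\gamma=C_1\sigma\sqrt{\log n}$ and $B$ fixed, the classical estimator therefore attains the rates of Theorem~\ref{thm:rates} in probability, up to logarithmic factors. Where $f^*$ is locally H\"older of order $\alpha\le k$, its error is $O\{(\log n/n)^{\alpha/(2\alpha+d)}\}$, however rough $f^*$ is elsewhere. A logarithm is unavoidable in pointwise adaptation \citep{Lep}.

These results have limits. We have not optimized $C_0$ and $C_1$, and the values given by the proofs are too large to guide practice. The proofs use a regular design, and the condition $kp>d$ excludes first-order total variation for images. Finally, our comparison with \eqref{pls} is with its published upper bounds; we prove no lower bound for that estimator.

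\newpage
\appendix

\noindent Appendix~\ref{appA} collects properties of the two multiscale norms. Appendix~\ref{appB} proves the reweighting inequality and constructs the partition to which we apply it. Appendix~\ref{appC} proves the results of the main text.

\section{Working with Multiscale Norms}\label{appA}

Unless stated otherwise, we dilate the domain to $[0,N]^d$. A cube $I\in\cD$ of side $s_I$ then holds $s_I^d$ design points. Cubes are open, and partitions ignore their boundaries, which contain no design points. Cubes of side $q$ are called \emph{atoms}. On an atom, $S_I$ is the identity.

We write $\|u\|_I$ for the Euclidean norm over the design points in $I$. For $Q\in\cD$, let $[u]_Q$ be the multiscale norm computed within $Q$, that is, over partitions of $Q$ or over cubes $I\subseteq Q$. Statements apply to both norms unless we specify one. In both cases
\[
\|S_Qu\|\le[u]_Q\le\|u\|_Q .
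\]

Each $I\in\cD$ contains a product grid of $q^d$ design points with spacing $s_I/q$. Lagrange interpolation on this grid shows that, for $T\in\cQ$ and each child $I'\in\cD$ of $I$,
\begin{equation}\label{poly}
\sup_I|D^jT|\le Cs_I^{-j-d/2}\|T\|_I,\qquad c\|T\|_I\le\|T\|_{I'}\le\theta\|T\|_I ,
\end{equation}
with constants $c>0$ and $\theta<1$. The last inequality follows by applying the one before it to a sibling of $I'$.

\begin{alemma}[Size of the Noise]\label{noise}
Let $\xi=\max_\Pi(\|S_\Pi\epsilon\|^2-10q^d\sigma^2|\Pi|)_+$. Then $\Pr(\xi>t)\le e^{-t/(4\sigma^2)}$ for $t\ge0$. Also, $[\epsilon]_\infty\le C\sigma\sqrt{\log n}$ with probability at least $1-1/n$.
\end{alemma}

\begin{proof}
Let $S$ be an orthogonal projection of rank $a$, and let $G$ be an independent standard Gaussian vector. Then
\[
\E e^{\|S\epsilon\|^2/(4\sigma^2)}=\E e^{\langle\epsilon,SG\rangle/(\sqrt2\sigma)}\le\E e^{\|SG\|^2/4}=2^{a/2}.
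\]
A partition with $m$ cells is encoded by a tree with fewer than $2m$ nodes, so there are at most $4^m$ such partitions. Markov's inequality gives
\[
\Pr(\xi>t)\le e^{-t/(4\sigma^2)}\sum_{m\ge1}\big(4\cdot2^{q^d/2}e^{-5q^d/2}\big)^m ,
\]
and the ratio in this series is below $1/2$. The second claim follows from a union bound over the at most $2n$ cubes in $\cD$.
\end{proof}

\begin{alemma}[Restriction and Multiplication]\label{mult}
Let $Q\in\cD$.
\begin{enumerate}
\item[(a)] If $I\in\cD$ lies $j$ generations below $Q$, then $[u]_I\le C(1+j)^{1/2}[u]_Q$.
\item[(b)] If $w$ is smooth and $|D^jw|\le as_Q^{-j}$ on $Q$ for $0\le j\le q$, then $[wu]_Q\le Ca[u]_Q$.
\end{enumerate}
\end{alemma}

\begin{proof}
Part (a) is immediate for $[\cdot]_\infty$. For $[\cdot]_2$, a partition of $I$ with $m$ cells extends to a partition of $Q$ with at most $m+2^dj$ cells.

For (b), first consider $[\cdot]_2$. Let $\Pi$ be a partition of $Q$, and let $\phi$ be a unit vector in the range of $S_\Pi$. Obtain $\Pi_j$ by subdividing every cell $j$ times, stopping at atoms. By \eqref{poly}, $|D^q(w\phi)|\le Cas_I^{-q-d/2}\|\phi\|_I$ on each $I\in\Pi$. Taylor's theorem then gives $\|w\phi-S_{\Pi_j}(w\phi)\|\le Ca2^{-jq}$, and this error is zero for large $j$. Taking successive differences, we can write $w\phi=\sum_{j\ge0}\phi_j$, where $\phi_j$ is in the range of $S_{\Pi_j}$ and $\|\phi_j\|\le Ca2^{-jq}$. Hence
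\[
|\langle wu,\phi\rangle|\le\sum_j\|\phi_j\|\,\|S_{\Pi_j}u\|\le Ca\sum_j2^{-jq}\big(2^{jd}|\Pi|\big)^{1/2}[u]_Q .
\]
The series converges because $q>d/2$. Maximizing over $\phi$ and $\Pi$ proves the claim. For $[\cdot]_\infty$, use the same argument with $\Pi$ replaced by a single cube $I\subseteq Q$.
\end{proof}

The next lemma says that residuals can be shrunk at a different speed on each cell, provided that their fits on the cells stay fixed.

\begin{alemma}[Feasible Directions]\label{feas}
Let $c_0=(1-\theta)/4$, and suppose that $[r]\le\gamma$. Let $\Pi$ be a partition, and let $v$ satisfy $S_\Pi v=0$. Suppose that for each $Q\in\Pi$ that is not an atom there are $a_Q>0$ and $T_Q\in\cQ$ with
\[
[v/a_Q+r+T_Q]_Q\le c_0\gamma .
\]
Then $[r+tv]\le\gamma$ for all sufficiently small $t>0$.
\end{alemma}

\begin{proof}
There are finitely many constraints. It suffices to show that each active one is either unchanged or has a strictly negative derivative at $t=0$. If $I$ is a union of cells of $\Pi$, then $S_Iv=0$. On a cell $Q$ that is not an atom, put $e=v/a_Q+r+T_Q$. Since $S_Qv=0$, on $Q$ we have
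\[
v/a_Q=(e-S_Qe)-(r-S_Qr).
\]

For $[\cdot]_2$, let $\Lambda$ be a partition with $\|S_\Lambda r\|^2=\gamma^2|\Lambda|$. If $\Lambda$ splits no cell of $\Pi$, then $S_\Lambda v=0$. Otherwise, suppose that it splits $Q\in\Pi$ into $m\ge2$ cells, and let $u$ equal $S_\Lambda r-S_Qr$ on $Q$ and zero elsewhere. Merging those $m$ cells gives another partition, so feasibility of $r$ implies
\[
\gamma^2|\Lambda|-\|u\|^2\le\gamma^2(|\Lambda|-m+1).
\]
Thus $\|u\|^2\ge\gamma^2m/2$. The contribution of $Q$ to $\langle S_\Lambda r,v\rangle$ is
\[
\langle u,v\rangle=a_Q\big(\langle u,e\rangle-\|u\|^2\big)\le a_Q\|u\|\big(c_0\gamma\sqrt m-\|u\|\big)<0 .
\]
The rest of the domain contributes zero, so the derivative is negative.

For $[\cdot]_\infty$, only an active cube $I$ strictly inside some $Q\in\Pi$ can be affected. By \eqref{poly}, $\|S_Qr\|_I\le\theta\gamma$. Therefore $\langle S_Ir,v\rangle\le a_Q\gamma^2(2c_0-1+\theta)<0$.
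\end{proof}

We also need to control a function by its local fits and its roughness. Let $K$ be the smallest power of two with $K\ge k$, so that $Kq\le N$. For $U\in\cD$, define
\[
W_U(h)=\Big(s_U^\beta\int_U|D^kh|^p\Big)^{1/p}.
\]

\begin{alemma}[Local Interpolation]\label{interp}
Let $U\in\cD$ have side $s\ge Kq$, and divide it into $K^d$ equal cubes $I$. Then
\[
s^{d/2}\sup_U|h|+\sum_{j<k}s^{j+d/2-d/p}\|D^jh\|_{L_p(U)}\le C\Big\{\max_I\|S_Ih\|+W_U(h)\Big\}.
\]
\end{alemma}

\begin{proof}
The Bramble--Hilbert and Sobolev inequalities \citep[Chapter~4]{BrSc} give a polynomial $T$ of degree less than $k$ such that the left side, evaluated at $h-T$, is at most $CW_U(h)$. They hold when $kp>d$ and when $d=k=p=1$. For $p=1$ they extend to measures by mollification.

It remains to bound $T$. The mean of $T$ over the design points of any $I$ is at most $Cs^{-d/2}\{\|S_Ih\|+W_U(h)\}$ in absolute value. This mean is the value of $AT$ at the center of $I$, where $A$ averages over a fixed set of shifts. After rescaling $U$ to unit size, $A$ acts on polynomials of degree less than $k$ as the identity plus a bounded operator that lowers the degree. Hence $A^{-1}$ is bounded uniformly. The $K^d$ centers form a product grid that determines $AT$ by Lagrange interpolation. This bounds $T$ and its derivatives as required.
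\end{proof}

We can now check that \eqref{est} has a solution. Any smooth interpolant of the data is feasible. If $kp>d$, Lemma~\ref{interp} and compact embedding give a uniformly convergent minimizing sequence, and the penalty is lower semicontinuous. If $d=k=p=1$, the problem reduces to a finite-dimensional one over step functions.

\section{Reweighting the Penalty}\label{appB}

Fix a solution $\hat f$ of \eqref{est} and a function $g$ with finite penalty. From now on,
\[
r=y-\hat f,\qquad z=y-g,\qquad h=\hat f-g .
\]
At the design points $h=z-r$.

\begin{alemma}[Weighted Bound on the Penalty]\label{reweight}
There is a constant $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. Let $\Pi$ be a partition, and let $\chi$ be a positive smooth function on $[0,N]^d$, with value $\chi_Q$ at the center of $Q$. Suppose that
\begin{enumerate}
\item[(i)] $|D^j\chi|\le\eta s_Q^{-j}\chi$ on every $Q\in\Pi$, for $1\le j\le\max(k,q)$;
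\item[(ii)] $[z]_Q\le c_0\gamma/2$ and $[h]_Q\le\eta^{-1/2}\gamma$ for every $Q\in\Pi$ that is not an atom.
\end{enumerate}
Then, with $C_\eta$ also depending on $\eta$,
\[
\int\chi|D^kh|^p\le C\int\chi|D^kg|^p+C_\eta\sum_{Q\in\Pi}\chi_Qs_Q^{-\beta}[h]_Q^p .
\]
\end{alemma}

\begin{proof}
We first turn $\chi h$ into a feasible direction. By (i), $|\chi/\chi_Q-1|\le C\eta$ on $Q$, so Lemma~\ref{mult}(b) gives
\begin{equation}\label{comm}
[(\chi/\chi_Q-1)h]_Q\le C\eta[h]_Q .
\end{equation}
Choose a smooth $b_Q$ with values in $[0,1]$ and compact support in $Q$. We require that $b_Q=1$ at distance at least $\eta^2s_Q$ from the boundary, and that $|D^jb_Q|\le C_\eta s_Q^{-j}$ for $j\le k$. Design points lie at distance at least $1/2$ from the boundary, so $b_Q\ne1$ at a fraction at most $4d\eta^2$ of them. By \eqref{poly},
\begin{equation}\label{bump}
\|(1-b_Q)T\|_Q\le C\eta\|T\|_Q\qquad(T\in\cQ).
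\end{equation}
For small $\eta$, the map $T\mapsto S_Q(b_QT)$ is therefore within $1/2$ of the identity on $\cQ$. So there is $T_Q\in\cQ$ with
\begin{equation}\label{TQ}
S_Q(b_QT_Q)=S_Q(\chi h),\qquad\|T_Q\|_Q\le2\|S_Q(\chi h)\|\le C\chi_Q[h]_Q .
\end{equation}
Put $v=\chi h-\sum_Qb_QT_Q$. Then $S_\Pi v=0$, and at the design points of $Q$,
\[
\frac v{\chi_Q}+r+\frac{T_Q}{\chi_Q}=z+\Big(\frac\chi{\chi_Q}-1\Big)h+\frac{(1-b_Q)T_Q}{\chi_Q}.
\]
If $Q$ is not an atom, (ii) and \eqref{comm}--\eqref{TQ} bound $[\cdot]_Q$ of the right side by $c_0\gamma/2+C\eta^{1/2}\gamma\le c_0\gamma$. By Lemma~\ref{feas}, $\hat f-tv$ is feasible for small $t>0$.

Next we use optimality. Let $F=D^kv-\chi D^kh$, so that
\[
D^k(\hat f-tv)=(1-t\chi)D^k\hat f+t\chi\,(D^kg-F/\chi).
\]
Take $t$ small enough that also $t\chi\le1$. Minimality of $\hat f$ and convexity of $|\cdot|^p$ give
\[
\int|D^k\hat f|^p\le\int(1-t\chi)|D^k\hat f|^p+t\int\chi|D^kg-F/\chi|^p .
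\]
For $p=1$, the convexity step is the triangle inequality for measures. Canceling yields $\int\chi|D^k\hat f|^p\le\int\chi|D^kg-F/\chi|^p$, and hence
\begin{equation}\label{cacc}
\int\chi|D^kh|^p\le C\int\chi|D^kg|^p+C\int\chi|F/\chi|^p .
\end{equation}

Finally we bound the last term. By Leibniz's rule $F$ is a function, and (i), \eqref{poly} and \eqref{TQ} give, on $Q$,
\[
|F|/\chi\le C\eta\sum_{j<k}s_Q^{j-k}|D^jh|+C_\eta s_Q^{-k-d/2}[h]_Q .
\]
Let $U=Q$ if $s_Q\ge Kq$, and otherwise let $U$ be the ancestor of $Q$ with side $Kq$. Each $U$ is a union of boundedly many cells of $\Pi$, whose sides are comparable to $s_U$, and $\chi$ varies by a bounded factor on $U$. Lemmas~\ref{interp} and \ref{mult}(a) now give
\[
\int_Q\chi|F/\chi|^p\le C\eta^p\int_U\chi|D^kh|^p+C_\eta\sum_{Q'\in\Pi,\,Q'\subseteq U}\chi_{Q'}s_{Q'}^{-\beta}[h]_{Q'}^p .
\]
Distinct cubes $U$ are disjoint, and each is used boundedly often. Sum over $Q$ and substitute into \eqref{cacc}. For small $\eta_0$, the finite term $C\eta^p\int\chi|D^kh|^p$ is absorbed by the left side.
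\end{proof}

We will apply this lemma to partitions generated by bandwidths. A \emph{bandwidth} is a $1$-Lipschitz function $\rho:[0,N]^d\to[q,N]$. Let $\Pi(\rho)$ consist of the maximal $Q\in\cD$ with $s_Q\le\inf_Q\rho$. This is a partition because every atom satisfies the inequality, and lowering $\rho$ refines it. The parent of a cell violates the inequality, so
\begin{equation}\label{whit}
s_Q\le\rho\le Cs_Q\ \text{ on each }Q\in\Pi(\rho),\qquad|\Pi(\rho)|\le C\int\rho^{-d}.
\end{equation}

A bound on $[u]_2$ does not give the same bound within every cell, since a small cell can carry more than its share. The next lemma repairs this by lowering the bandwidth, at the cost of a constant factor. This step is what removes the logarithm. Its accounting is similar to the mesh refinement bound of \citet{BDD}.

\begin{alemma}[Refining a Bandwidth]\label{stop}
Use the norm $[\cdot]_2$. There is a constant $c_1>0$ with the following property. Let $u$ take values in $\mathbb{R}^2$, with $S_I$ acting on each component, and suppose that $\|S_\Pi u\|^2\le c_1|\Pi|+H$ for every partition $\Pi$. For each bandwidth $\rho_0$ there is a bandwidth $\rho\le\rho_0$ such that
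\[
\int\rho^{-d}\le2\int\rho_0^{-d}+CH,
\]
and $[u]_Q\le C$ for every $Q\in\Pi(\rho)$ that is not an atom.
\end{alemma}

\begin{proof}
Put $e_I=\|S_Iu\|^2$ and $\Phi(\Pi)=\sum_{I\in\Pi}\{e_I+\min(e_I,1)\}$. The energies of the children of $I$ sum to at least $e_I$, and $\min(\cdot,1)$ is subadditive. So both parts of $\Phi$ are nondecreasing under refinement.

Let $A=4/c^2$, with $c$ from \eqref{poly}. Call a cell $Q$ \emph{bad} if it is not an atom and $[u]_Q^2>A+2$. We claim that a bad cell has a nontrivial subdivision that raises $\Phi$ by at least the number of splits it uses.

If $e_Q<A$, take a partition $\Lambda$ of $Q$ with $m$ cells and $\|S_\Lambda u\|^2>(A+2)m$. Then $m\ge2$, fewer than $m$ splits are used, and $\Phi$ rises by at least $(A+2)m-A-1\ge m$.

If $e_Q\ge A$, let $\Lambda$ consist of the children of $Q$. When $\|S_\Lambda u-S_Qu\|\ge1$, the first part of $\Phi$ rises by at least $1$. Otherwise \eqref{poly} gives $e_I^{1/2}\ge ce_Q^{1/2}-1\ge1$ for every child $I$, and the second part rises by $2^d-1\ge1$. This proves the claim.

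Next we bound the cost of one split. Let $I$ be a cell of the current $\Pi(\rho)$ with side $s\ge2q$, and replace $\rho$ by $\min\{\rho,\ s/2+\dist(\cdot,I)\}$. The result is a bandwidth whose partition splits $I$. By \eqref{whit}, the old bandwidth was at most $Cs+\dist(\cdot,I)$. Hence $\int\rho^{-d}$ rises by at most
\[
\int_{\mathbb{R}^d}\Big[\{s/2+\dist(x,I)\}^{-d}-\{Cs+\dist(x,I)\}^{-d}\Big]dx\le C .
\]
Here the integral is scale invariant, and its integrand decays like $|x|^{-d-1}$.

Start from $\rho_0$. While a bad cell exists, carry out its subdivision from the top down, skipping cubes that have already been split. The process stops because each round strictly refines the partition. The total number of lowering steps is at most the final value of $\Phi$, which is at most $2c_1|\Pi(\rho)|+2H$. By \eqref{whit},
\[
\int\rho^{-d}\le\int\rho_0^{-d}+Cc_1\int\rho^{-d}+CH .
\]
Choose $c_1$ so that $Cc_1\le1/2$.
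\end{proof}

\section{Proofs of the Main Results}\label{appC}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $\xi$ from Lemma~\ref{noise}. Let $\eta\in(0,1/2)$ be a small constant, fixed below, and set $C_0=(20q^d)^{1/2}/\eta$. With $\Delta=2\xi+2\|f^*-g\|^2$, every partition satisfies
\begin{equation}\label{global}
\|S_\Pi z\|^2\le\eta^2\gamma^2|\Pi|+\Delta,\qquad\|S_\Pi h\|^2\le4\gamma^2|\Pi|+2\Delta .
\end{equation}
Let $\rho_0(x)=\max\{q,N\delta(x/N)\}$ and
\[
M=\int\rho_0^{-d}+\gamma^{-p}\int\rho_0^\beta|D^kg|^p+\gamma^{-2}\Delta .
\]
Since $N^{\beta-kp+d}=n^{p/2}$, undoing the dilation shows that $\gamma^2M/n$ is bounded by the right side of \eqref{oracle}. It therefore suffices to prove $\|h\|^2\le C\gamma^2M$.

We first choose the partition. Apply Lemma~\ref{stop} to $u=(c_1/2)^{1/2}(z/(\eta\gamma),\,r/\gamma)$. This gives a bandwidth $\rho\le\rho_0$ with $\int\rho^{-d}\le C_\eta M$. On the cells of $\Pi(\rho)$ that are not atoms, $[z]_Q\le C\eta\gamma$ and $[r]_Q\le C\gamma$.

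Put $\rho'=\max(q,\eta\rho)\le\rho$ and $\Pi=\Pi(\rho')$. By \eqref{whit}, $|\Pi|\le C_\eta M$, and each cell of $\Pi$ lies at most $C\log(1/\eta)$ generations below a cell of $\Pi(\rho)$. If $Q\in\Pi$ is not an atom, Lemma~\ref{mult}(a) gives
\begin{equation}\label{local}
[z]_Q\le C\eta\gamma\sqrt{\log(1/\eta)},\qquad[h]_Q\le C\gamma\sqrt{\log(1/\eta)} .
\end{equation}

We next choose the weight, by Whitney's regularization. For $Q\in\Pi(\rho)$, take a smooth $\varphi_Q\ge0$ that equals $1$ on $Q$, vanishes at distance $s_Q/2$ or more from $Q$, and has $|D^j\varphi_Q|\le Cs_Q^{-j}$. On its support $\rho$ is comparable to $s_Q$, so the supports have bounded overlap. Thus $\tilde\rho=\sum_Qs_Q\varphi_Q$ is comparable to $\rho$, and $|D^j\tilde\rho|\le C\rho^{1-j}$.

Let $\chi=(1+\eta\tilde\rho)^\beta$. On $Q\in\Pi$ we have $s_Q\le\rho$ and $s_Q\le q(1+\eta\rho)$. For $1\le j\le\max(k,q)$, the chain rule gives
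\[
|D^j\chi|\le C\chi\,\frac{\eta\rho^{1-j}}{1+\eta\rho}\le C\eta s_Q^{-j}\chi .
\]
The constants here and in \eqref{local} do not depend on $\eta$. We can therefore fix $\eta$ so small that Lemma~\ref{reweight} applies, with $C\eta$ in place of $\eta$.

On $Q\in\Pi$, the weight $\chi$ is comparable to $s_Q^\beta$, and $\chi\le C\rho_0^\beta$ everywhere. Lemma~\ref{reweight} yields
\[
\sum_{Q\in\Pi}W_Q(h)^p\le C\gamma^pM+C\sum_{Q\in\Pi}[h]_Q^p .
\]
A cell that is not an atom contributes at most $C\gamma^p$ to the last sum, by \eqref{local}. An atom contributes $\|S_Qh\|^p\le\gamma^p+\gamma^{p-2}\|S_Qh\|^2$, because $p\le2$. By \eqref{global},
\begin{equation}\label{rough}
\sum_{Q\in\Pi}W_Q(h)^p\le C\gamma^pM .
\end{equation}

Finally we pass from roughness to error, using the splitting rule of \citet{BiSo}. Starting from $\Pi$, split any cell $I$ that is not an atom and has $W_I(h)>\gamma$, until none remains. The cubes $j$ generations below $Q$ satisfy $\sum_IW_I(h)^p\le2^{-j\beta}W_Q(h)^p$. By \eqref{rough} there are at most $CM$ splits, so the resulting partition $\Pi'$ has at most $CM$ cells.

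Obtain $\Pi''$ by subdividing each cell $\log_2K$ more times, stopping at atoms. If $I\in\Pi'$ has side at most $Kq$, it is divided into atoms, so $\|h\|_I=\|S_{\Pi''}h\|_I$. Otherwise $W_I(h)\le\gamma$, and Lemma~\ref{interp} gives $\|h\|_I\le C(\|S_{\Pi''}h\|_I+\gamma)$. Summing and using \eqref{global},
\[
\|h\|^2\le C\|S_{\Pi''}h\|^2+C\gamma^2|\Pi'|\le C\gamma^2M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We work on $[0,1]^d$. Define
\begin{equation}\label{delta0}
\delta_0(x)=\sup\{t\in(0,1]:t^{d/2}\omega(x,t)\le\tau\},\qquad\delta=\max(\delta_0,1/N).
\end{equation}
If $t$ belongs to this set at $x$, then $t-|x-x'|$ belongs to it at $x'$ whenever it is positive. So $\delta_0$ and $\delta$ are $1$-Lipschitz. We claim that
\begin{equation}\label{Rlow}
\tau^2\delta(x)^{-d}\le R_\gamma(x),\qquad\omega\{x,\delta(x)/2\}^2\le2^dR_\gamma(x).
\end{equation}
For $t\le\delta$, the variance term in $R_\gamma$ is at least $\tau^2\delta^{-d}$. For $t>\delta$, we have $\omega(x,t)^2>\tau^2t'^{-d}$ for all $t'\in(\delta,t]$. This proves the first inequality. The second follows from the first when $\delta=\delta_0$, and from $\omega(x,1/N)^2\le R_\gamma(x)$ otherwise.

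Consider the maximal dyadic cubes $J$, now of any size, with $\diam J\le\inf_J\delta/8$. Let $J^*$ be the set of points of $[0,1]^d$ within distance $\diam J$ of $J$. On $J^*$ we have $7\diam J\le\delta\le C\diam J$. Hence the sets $J^*$ have bounded overlap, and $J^*$ lies in the open ball of radius $\delta(x)/2$ about each of its points $x$.

Take a smooth partition of unity $\varphi_J$, supported in the sets $J^*$, with $|D^j\varphi_J|\le C\delta^{-j}$. Let $T_J$ be a best uniform approximation to $f^*$ on $J^*$ by a polynomial of degree less than $k$, and set $g=\sum_J\varphi_JT_J$.

By \eqref{Rlow}, $\sup_{J^*}|f^*-T_J|^2\le C\inf_JR_\gamma$. Since $\diam J\ge1/(CN)$, the set $J^*$ holds at most $Cn\operatorname{vol}(J)$ design points. Therefore $\|f^*-g\|_n^2\le C\int R_\gamma$.

Now fix $x$, and let $T$ be a best approximation on the ball of radius $\delta(x)/2$ about $x$. If $x\in J^*$, then $|T_J-T|\le CR_\gamma(x)^{1/2}$ on $J$. Equivalence of norms on polynomials gives $|D^j(T_J-T)(x)|\le C\delta(x)^{-j}R_\gamma(x)^{1/2}$. Because $D^kg=\sum_JD^k\{\varphi_J(T_J-T)\}$, we obtain $|D^kg|\le C\delta^{-k}R_\gamma^{1/2}$. Consequently
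\[
\tau^{2-p}\delta^\beta|D^kg|^p\le C(\tau^2\delta^{-d})^{1-p/2}R_\gamma^{p/2}\le CR_\gamma .
\]
Integrating this and the first inequality of \eqref{Rlow} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The general bound follows from Theorem~\ref{thm:oracle} and Lemma~\ref{lem:approx}, since $\E\xi\le4\sigma^2$, $R_\sigma\ge\sigma^2/n$ and $R_\gamma\le CR_\sigma$. We again work on $[0,1]^d$.

For (i) and (ii), suppose that
\begin{equation}\label{modulus}
\|\omega(\cdot,t)\|_{L_\nu}\le Vt^\alpha\qquad(0<t\le1),
\end{equation}
where either $\nu=2$ and $\alpha>0$, or $1\le\nu<2$ and $\alpha\ge d/\nu$. Choosing $t=\max(\delta_0/2,1/N)$ in the definition of $R_\gamma$, with $\delta_0$ from \eqref{delta0}, gives
\[
R_\gamma(x)\le C\tau^2\delta_0(x)^{-d}+\omega(x,1/N)^2 .
\]
By Markov's inequality, $\operatorname{vol}\{\delta_0<t\}\le(Vt^{\alpha+d/2}/\tau)^\nu$ for $t\le1$. As $\nu(\alpha+d/2)>d$, integrating this tail bound gives
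\[
\tau^2\int\delta_0^{-d}\le C\big\{\tau^2+V^{2d/(2\alpha+d)}\tau^{4\alpha/(2\alpha+d)}\big\},
\]
where $C$ may now depend on $\alpha$ and $\nu$.

If $\nu=2$, then $\int\omega(\cdot,1/N)^2\le V^2n^{-2\alpha/d}$. If $\nu<2$, note that $\omega(x,t)\le\omega(x',2t)$ whenever $|x-x'|<t$. Averaging over $x'$ gives $\sup_x\omega(x,1/N)\le CVN^{d/\nu-\alpha}\le CV$. Hence $\int\omega(\cdot,1/N)^2\le CV^2N^{-\alpha\nu}\le CV^2/n$.

In case (i), Taylor's theorem bounds $\omega(x,t)$ by $t^{\ell-1}$ times the variation of $f^{*(\ell-1)}$ on $(x-t,x+t)\cap[0,1]$. The integral of this variation over $x$ is at most $2tV$. So \eqref{modulus} holds with $\nu=1$, $\alpha=\ell$ and $2V$ in place of $V$.

In case (ii), for $d/\nu<\alpha<k$ the quantity $\sup_{t\le1}t^{-\alpha}\|\omega(\cdot,t)\|_{L_\nu}$ is bounded by a multiple of the $B^\alpha_{\nu,\infty}$ norm \citep[Section~3.5.1]{Tri}. So \eqref{modulus} holds with exponent $\min(\nu,2)$.

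For (iii), let $a(x)$ be the distance from $x$ to the endpoints of the pieces. If $a(x)\ge1/n$, then $R_\gamma(x)\le\tau^2/a(x)$. Otherwise $R_\gamma(x)\le B^2+\gamma^2$. Integrating, with $\operatorname{vol}\{a<t\}\le\min(1,2mt)$, gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
We return to $[0,N]^d$. By Lemma~\ref{noise}, we can choose $C_1$ so that $[\epsilon]_\infty\le c_0\gamma/4$ with probability at least $1-1/n$. We work on this event. The constraints on atoms give
\begin{equation}\label{trivial}
|\hat f(x_i)-f^*(x_i)|\le2\gamma\qquad\text{for all }i .
\end{equation}
Fix a design point $x_0$ and $t\in[1,N]$, and define $L$ by
\[
\gamma(2L)^{-d/2}=\omega(x_0,t)+\gamma t^{-d/2}.
\]
Then $2L\le t$ and $\omega(x_0,2L)\le\gamma L^{-d/2}$. For the pointwise bound it suffices to show
\begin{equation}\label{goal}
|\hat f(x_0)-f^*(x_0)|\le C(B+\gamma)L^{-d/2}.
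\end{equation}
Let $\eta$ be a small constant. By \eqref{trivial}, we may assume that $\eta L$ exceeds any fixed constant.

Let $T$ be a polynomial attaining $\omega(x_0,2L)$, so that $|T|\le2B$ within distance $2L$ of $x_0$ in the domain. Let $g$ be the product of $T$ and a smooth cutoff that equals $1$ for $|x-x_0|\le L$ and $0$ for $|x-x_0|\ge2L$. Then $|g|\le2B$ and $|D^kg|\le CB$, and $D^kg=0$ for $|x-x_0|<L$.

With $\psi(a)=\log(1+e^a)$, define
\[
u(x)=L-\big(L^2/4+|x-x_0|^2\big)^{1/2},\qquad\Pi=\Pi\{\max(q,\eta u)\},\qquad\chi=\psi(\eta u)^{\beta+d}.
\]
For $j\ge1$ we have $|D^ju|\le CL^{1-j}$ and $|\psi^{(j)}(a)|\le C\psi(a)\max(1,a)^{-j}$. Also $L^{-1}\le\eta/\max(1,\eta u)$. On each $Q\in\Pi$, the chain rule therefore gives
\[
|D^j\chi|\le C\chi\{\eta/\max(1,\eta u)\}^j\le C\eta s_Q^{-j}\chi .
\]

If $Q$ is not an atom, then $u>0$ on $Q$. So $Q$ lies within distance $L$ of $x_0$, and $s_Q\le\eta L$. For small $\eta$,
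\[
[z]_Q\le c_0\gamma/4+s_Q^{d/2}\omega(x_0,2L)\le(c_0/4+\eta^{d/2})\gamma\le c_0\gamma/2,\qquad[h]_Q\le2\gamma .
\]
We can thus fix $\eta$ so that Lemma~\ref{reweight} applies. On atoms, \eqref{trivial} gives $[h]_Q\le C(B+\gamma)$.

By \eqref{whit}, $\chi_Qs_Q^{-\beta}\le Cs_Q^d$ for every cell. For $|x-x_0|\ge L$, we also have $\chi(x)\le e^{-\eta(|x-x_0|-L)}$. Hence $\sum_Q\chi_Qs_Q^{-\beta}\le CL^d$ and $\int\chi|D^kg|^p\le CB^pL^d$. Lemma~\ref{reweight} gives
\[
\int\chi|D^kh|^p\le C(B+\gamma)^pL^d .
\]
Let $Q$ be the cell containing $x_0$. Since $u(x_0)=L/2$, its side is comparable to $\eta L$ and is at least $Kq$, and $\chi$ is comparable to $s_Q^{\beta+d}$ on it. It follows that $W_Q(h)\le C(B+\gamma)$. By Lemma~\ref{interp}, $|h(x_0)|\le C(B+\gamma)L^{-d/2}$. Together with $|g(x_0)-f^*(x_0)|\le\gamma L^{-d/2}$, this proves \eqref{goal}.

For the MSE, let $x$ lie in the unit grid cube centered at $x_i$, and let $t\in[1,N]$. If $t\ge2\sqrt d$, then $\omega(x_i,t/2)\le\omega(x,t)$, and we use the pointwise bound at radius $t/2$. If $t<2\sqrt d$, we use \eqref{trivial}. In both cases
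\[
\{\hat f(x_i)-f^*(x_i)\}^2\le C(1+B/\gamma)^2\{\omega(x,t)^2+\gamma^2t^{-d}\}.
\]
Minimize over $t$, integrate over the grid cube, and average over $i$.
\end{proof}

\end{document}
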